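# When Is the Adaptation of ARMS Complete? A Zero–One Law for Analytic Targets, an Integral Test, and a Repair

Claude

*Autonomous unpublished manuscript*

***Abstract*—Adaptive rejection Metropolis sampling (ARMS) adds support points only where its proposal exceeds the target. Martino, Read and Luengo observed that its adaptation can therefore remain incomplete, and responded with a second control test (IA²RMS). We ask how often standard ARMS actually fails. Consider a non-affine analytic log-density, either on a compact interval whose ends are initial support points, or on the real line with strictly concave tails reached by the initial points. We prove that the proposal converges to the target with probability one if every inflection point of the log-density is an initial support point, and with probability zero otherwise. For twice continuously differentiable log-densities, we give an integral test for almost sure failure at an isolated inflection point. The test is sharp when the second derivative is monotone near that point. Finally, we show that the second control test can be avoided. For the same analytic targets and generic initial points, replacing one minimum by a maximum in the ARMS construction, outside the tails, makes the adaptation complete. The resulting algorithm returns exact independent samples after a finite random time.**

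***Index Terms*—Adaptive MCMC, adaptive rejection Metropolis sampling, exact sampling, inflection points, zero–one law.**

## I. Introduction

Gibbs samplers need automatic methods for drawing from univariate densities. For log-concave targets, adaptive rejection sampling (ARS) [1], [2] maintains a piecewise exponential envelope and refines it at each rejected candidate. Adaptive rejection Metropolis sampling (ARMS) [3] extends this scheme to other targets. Its proposal may fall below the target, and a Metropolis–Hastings (MH) step corrects the difference.

Martino, Read and Luengo [4], [5] pointed out that the rejection sampling (RS) test never adds a point where the proposal is too low. Using a graphical example with a missed mode, together with simulations, they argued that the proposal may fail to converge to the target. Their IA²RMS algorithm adds points through a second test, an idea later extended to the sticky samplers of [6]. To our knowledge, this literature (see also the survey [7]) says only that ARMS *can* fail. It does not determine the targets and initializations for which this happens, or the probability that it does.

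In this paper, we answer that question. The obstruction turns out to be the inflection points of the log-density, whether or not the target is multimodal. Under the assumptions of Section II, which concern smoothness and the ends of the domain, we prove three results.

1) For an analytic log-density, the adaptation is almost surely incomplete unless the initial support set contains *every inflection point exactly*. Refining the initial grid reduces the limiting error but does not remove it.

2) For a $C^2$ log-density, failure at an inflection point is almost sure if an explicit integral diverges. If the integral converges and the second derivative is locally monotone, then ARMS avoids this failure with positive probability from suitable initial sets.

3) For analytic log-densities and generic initial sets, a small change in the construction restores complete adaptation using the RS test alone. The sampler then becomes exact after finitely many iterations.

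The third result contrasts with [5, Section IV], where convergence is said to be impossible to guarantee unless the proposal is an envelope at every iteration. Its closest relatives are the transformed density rejection methods. Evans and Swartz [8] build envelopes from known inflection points. Botts, Hörmann and Leydold [9], and Hörmann and Leydold [10], need only derivatives and a user-supplied partition with at most one inflection point per cell. The last step of our proof is a secant version of their observation that such a partition suffices. The new part is that the RS test finds the partition by itself, without derivatives.

Section II fixes the setting, and Section III states the results. Section IV gives examples and Section V concludes. All proofs are in the Appendix.

## II. Problem Statement and Background

### A. Adaptive Rejection Metropolis Sampling

Let $p=\exp(V)$ be an integrable function on an interval $\mathcal X$, and let $p_o\propto p$ be the target density. The support set $\mathcal S_t$ at iteration $t$ has at least three points.

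For consecutive support points $a<b$, let $L$ be the chord of $V$ over $[a,b]$. Let $L^-$ and $L^+$ be the chords over the neighbouring intervals $[a^-,a]$ and $[b,b^+]$, extended as straight lines. The standard construction [3], [4, Eq. (5)] is

$$W_t=\max\{L,\min\{L^-,L^+\}\}\quad\text{on }(a,b]. \tag{1}$$

A missing neighbour is omitted from the formula. Beyond the extreme support points, the outermost chords are extended. The proposal is $\pi_t=\exp(W_t)$, with mass $c_{\pi_t}$. Table I describes one iteration.

**TABLE I. One iteration of ARMS**

| Step | Action |
|---|---|
| 1 | Draw $x'$ from $\pi_t/c_{\pi_t}$. |
| 2 (RS) | With probability $(1-p(x')/\pi_t(x'))_+$, add $x'$ to the support set and end the iteration. |
| 3 (MH) | Otherwise, set $x_{n+1}=x'$ with probability $\min\{1,w_t(x')/w_t(x_n)\}$, where $w_t=\max\{1,p/\pi_t\}$. If $x'$ is refused, set $x_{n+1}=x_n$. |

Given the past $\mathcal F_t$, iteration $t$ thus adds a point in a set $B$ with probability

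$$\frac1{c_{\pi_t}}\int_B(\pi_t-p)_+\,dx. \tag{2}$$

As in [4], the adaptation is *complete* if $D(\pi_t,p)=\int|\pi_t-p|\,dx\to0$. Let $\mathcal S_\infty$ be the closure of $\bigcup_t\mathcal S_t$. A *gap* is a connected component of $\mathcal X\setminus\mathcal S_\infty$.

### B. Assumptions

Write $\mathcal S_0=\{s_1<\dots<s_m\}$. We use two conditions.

**(A1)** $V\in C^2(\mathcal X)$, and $V''$ has finitely many zeros.

**(A2)** Either $\mathcal X=[s_1,s_m]$, or else $\mathcal X=\mathbb R$, $V$ is concave on $(-\infty,s_3]$ and on $[s_{m-2},\infty)$, and $V'(s_3)>0>V'(s_{m-2})$.

An *inflection point* is an interior point at which $V''$ changes sign. Under (A2), the *core* $\mathcal K$ is $\mathcal X$ in the compact case and $[s_2,s_{m-1}]$ otherwise. Outside the core, (1) is the ARS envelope of [2], so $W_t\ge V$ there.

### C. The Known Limitation of ARMS

The example in [4, Section II-D] has an interval $(a,b)$ on which $V$ lies above its chord, while the tangent at $b$ lies below that chord. For differentiable $V$, the first property forces this tangent to lie on or above the chord. The example therefore needs either a corner or an exact coincidence of the two lines. This might suggest that failure is exceptional for smooth targets. The next section shows that it is the rule for analytic ones.

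## III. Adaptation at Inflection Points

### A. A Zero–One Law

The mechanism is visible for $V(x)=x^3$. Let $a<0<b$ be consecutive support points, with a further one to the right of $b$. The tangent $T_b$ at $b$ satisfies

$$V(x)-T_b(x)=(x-b)^2(x+2b).$$

If $a\le-2b$, then $W_t\le T_b$ on $(a,b)$, however much the neighbouring intervals are refined. New points can move $a$ towards $-2b$, but none can enter $(-2b,b)$. Such a trap exists at every scale, and ARMS must avoid all of them to complete its adaptation.

**Theorem 1.** *Assume (A1) and (A2), let $V$ be real analytic, and use construction (1). The following statements hold almost surely.*

1) *The proposals converge in $L_1$ to a function $\pi_\infty\le p$. Every gap contains an inflection point, and every inflection point outside $\mathcal S_0$ lies in the closure of a gap.*

2) *If $\mathcal S_0$ contains all the inflection points, then $D(\pi_t,p)\to0$.*

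3) *Otherwise,*
$$\lim_{t\to\infty}D(\pi_t,p)>0\quad\text{and}\quad\liminf_{N\to\infty}\frac{\#\{n<N:x_{n+1}=x_n\}}{N}>0.$$

Thus, if the interior initial points have continuous distributions, the adaptation is almost surely incomplete as soon as $V$ has one inflection point. The theorem concerns the proposal and the repetition of states. It does not question the validity of the MH correction.

### B. An Integral Test

Let $z\notin\mathcal S_0$ be an inflection point. We call $z$ *resolved* if the support points accumulate at $z$ from both sides. Since the algorithm is symmetric under reflection, we may assume that $V$ is concave just to the left of $z$ and convex just to the right.

For small $u>0$, the line through the points of the graph above $z-u$ and $z$ next meets the graph above a point $z+\rho(u)$. Define

$$J(z)=\int_{0}^{u_0}\frac{\rho(u)}{u^2}\,du, \tag{3}$$

where $u_0>0$ is small. Only the finiteness of this integral matters.

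**Theorem 2.** *Assume (A1), use construction (1), and let $z\notin\mathcal S_0$ be an inflection point, oriented as above.*

1) *If $J(z)=\infty$, then almost surely $z$ is not resolved and $\inf_tD(\pi_t,p)>0$. Condition (A2) is not needed here, provided that a run is stopped if it produces a non-integrable proposal.*

2) *Suppose that $J(z)<\infty$, that $V''$ is monotone near $z$, and that (A2) holds. There is a neighbourhood $U$ of $z$, depending only on $V$, with the following property. If $\mathcal S_0$ has consecutive points $a<b<b^+$ in $U$ with $a<z<b$ and $L(z)>V(z)$, then $z$ is resolved with positive probability.*

For analytic $V$, we have $\rho(u)/u\to1$, so the integral diverges. It can converge only when the concave side of $z$ is much flatter than the convex side.

### C. An Alternative Proposal Construction

In the trap above, the minimum in (1) discards the line $L^-$, which would have covered the target. We therefore consider

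$$W_t=\max\{L,L^-,L^+\}\quad\text{on each support interval in }\mathcal K, \tag{4}$$

keeping the standard construction outside $\mathcal K$. Table I is unchanged. Like (1), this rule gives at most two linear pieces per interval and needs no derivatives, tuning parameters or further evaluations of the target.

Call an interval $[a,b]\ne\mathcal X$ *exceptional* if its chord lies on or below $V$ and is tangent to $V$ at each endpoint interior to $\mathcal X$.

**Theorem 3.** *Assume (A1) and (A2), and let $V$ be real analytic. There are only finitely many exceptional intervals. Suppose that none has both endpoints in $\mathcal S_0$, and use construction (4). Then $D(\pi_t,p)\to0$ almost surely. Moreover, there is an almost surely finite stopping time $\tau$ such that*

$$\pi_t\ge p\ \text{ on }\mathcal X\quad\text{for all }t\ge\tau.$$

*The states generated from iteration $\tau$ onwards are i.i.d. with density $p_o$, and are independent of $\mathcal F_\tau$.*

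The condition on exceptional intervals holds almost surely when the interior initial points have continuous distributions. The time $\tau$ depends on the unknown inflection points, so the theorem does not give the user a certificate of exactness.

## IV. Examples

### A. Mixture of Gaussians

The target of [4, Section IV-A] is a mixture of three Gaussians, with $\mathcal S_0$ consisting of $\pm10$ and two uniform points in between. Its log-density is analytic, satisfies (A1), and has an inflection point in $(-10,10)$. By the first part of Theorem 2, standard ARMS completes its adaptation with probability zero. This is consistent with the residual error reported in [4, Table V].

### B. A Unimodal Target

Let $p(x)=1/(1+x^2)$ on $[-R,R]$, with $R>1$ and $\pm R\in\mathcal S_0$. By Theorem 1, the adaptation is complete almost surely if $\{-1,1\}\subset\mathcal S_0$, and incomplete almost surely otherwise.

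The limiting error can nevertheless be small. If the initial mesh is $h$, each of the at most two gaps has length at most $h$ and contains a zero of $V''$. Hence $0\le V-\log\pi_\infty\le V-L=O(h^3)$ on each gap, and $D(\pi_\infty,p)=O(h^4)$.

### C. A Threshold

On a small compact interval around zero, let $V''(x)=x$ for $x\ge0$ and $V''(x)=x\,[\log(1/|x|)]^{-\beta}$ for $x<0$, where $\beta\ge0$. Then

$$\rho(u)\sim u\,[\log(1/u)]^{-\beta/2}.$$

For $\beta\le2$, ARMS fails almost surely whenever $0\notin\mathcal S_0$. For $\beta>2$, Theorem 2 and Lemma 1 below show that it completes its adaptation with positive probability from suitable initial sets avoiding zero. Thus analyticity cannot simply be dropped from Theorem 1.

## V. Conclusions

For analytic targets satisfying (A1) and (A2), standard ARMS completes its adaptation precisely when it is given all the inflection points in advance. The limitation identified in [4] is therefore typical among targets that have an inflection point. For these targets and generic initial sets, it can be removed by changing the construction alone, which also gives exact sampling after a finite time. We have not bounded that time or compared the finite-sample efficiency of (4) with that of IA²RMS. Both questions matter within Gibbs sampling, where the inner runs are short.

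## Appendix

We use Lévy's conditional Borel–Cantelli lemma [11, Section 12.15]: if $A_t\in\mathcal F_{t+1}$, then, almost surely, infinitely many $A_t$ occur if and only if $\sum_t\mathbb P(A_t\mid\mathcal F_t)=\infty$. Throughout, $T_x$ denotes the tangent at $x$.

### A. The Limiting Proposal

**Lemma 1.** *Assume (A1) and (A2), and use either construction. The following statements hold almost surely.*

1) *Every gap $(a,b)$ is bounded. On it, $W_t$ converges locally uniformly to a function $W_\infty\le V$. This function is given by the same rule, applied to the chord $L$ of the gap and to lines $L^-$ and $L^+$ through $(a,V(a))$ and $(b,V(b))$. A line is absent only at an endpoint of $\mathcal X$. The slopes $\sigma,\lambda^-,\lambda^+$ of these three lines satisfy*
$$\lambda^-\ge V'(a)\ge\sigma\ge V'(b)\ge\lambda^+. \tag{5}$$

2) *Every gap contains an inflection point.*

3) *The proposals converge in $L_1$ to the function $\pi_\infty$ that equals $\exp(W_\infty)$ on the gaps and $p$ elsewhere.*

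*Proof:* On $\mathcal K$, all the lines used have slopes bounded by $\max_{[s_1,s_m]}|V'|$, so $W_t$ is bounded there uniformly in $t$. If $\mathcal X=\mathbb R$, then on each support interval to the left of $s_2$, $W_t$ is bounded above by a line that meets the graph at the right endpoint and has slope at least $V'(s_3)$. Therefore

$$W_t(x)\le V(s_2)+V'(s_3)(x-s_2),\qquad x\le s_2,$$

and similarly on the right. All the proposals are thus dominated by one integrable function. In particular, $c_{\pi_t}$ is bounded.

Apply Lévy's lemma and (2) to all intervals with rational endpoints. Almost surely, no gap contains an interval on which $\pi_t-p$ stays above a positive constant for all large $t$.

This excludes a gap $(-\infty,b)$. Indeed, $W_t$ dominates there the tangent at $\min\mathcal S_t$, which converges to $T_b>V$. A gap unbounded on the right is excluded in the same way.

Now let $(a,b)$ be a bounded gap, and let $(a_t,b_t)$ be the support interval containing it. Then $a_t\uparrow a$ and $b_t\downarrow b$. If $a$ is interior to $\mathcal X$, the neighbour $a_t^-$ converges either to $a$ or to the left end of an adjacent gap. Accordingly, the slope of $L^-$ converges either to $V'(a)$ or to the slope of the chord of that gap. The same holds at $b$. This gives the locally uniform limit $W_\infty$, and the consequence of Lévy's lemma above gives $W_\infty\le V$.

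In particular, $L\le V$ on every gap, which yields $V'(a)\ge\sigma\ge V'(b)$. Applying these inequalities to the adjacent gaps, if any, completes (5).

If a gap contained no inflection point, $V$ would be strictly convex or strictly concave on it. The first case contradicts $L\le V$. In the second, (5) gives $L^-\ge T_a>V$ and $L^+\ge T_b>V$. At least one of these lines is present, so $W_\infty>V$, again a contradiction.

Finally, all but countably many $x\in\mathcal S_\infty$ are approached by support points from both sides. At such a point, the support interval and its neighbours shrink to $x$, so $W_t(x)\to V(x)$. Dominated convergence proves the last statement. ∎

### B. Failure When the Integral Diverges

We prove the first part of Theorem 2.

*1) Local Geometry:* Translate $z$ to $0$, and put $F(x)=V(x)-V(0)-V'(0)x$. We subtract the same affine function from $W_t$ and from all lines, keeping their names. Choose $\delta>0$ such that $V''<0$ on $[-\delta,0)$, $V''>0$ on $(0,\delta]$, and $\delta\max_{[-\delta,\delta]}|V'|\le1/4$. The functions

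$$g(b)=\frac{F(b)}b,\qquad\gamma(u)=-\frac{F(-u)}u$$

are strictly increasing on $(0,\delta]$ and tend to zero at $0$. Choose $u_0\le\delta$ with $\gamma(u_0)\le g(\delta)$, and set $U=(-u_0,\delta)$. Then $\rho=g^{-1}\circ\gamma$ is increasing on $(0,u_0]$.

Almost surely, $0$ never becomes a support point. Let $a=-u<0<b$ be its neighbours in the current support set. The state is *local* if $a,b,b^+\in U$, and a local state remains local. The chord is $L(y)=H+\sigma y$, where

$$\sigma=\frac{b\,g(b)+u\,\gamma(u)}{u+b},\qquad H=\frac{ub\,[g(b)-\gamma(u)]}{u+b}. \tag{6}$$

Convexity on $[b,b^+]$ gives $L^+\le T_b$ to the left of $b$. Hence, in a local state,

$$L\le W_t\le\max\{L,T_b\}\quad\text{on }(a,b). \tag{7}$$

We call a local state *active* if $H>0$, or equivalently $b>\rho(u)$, and *blocked* otherwise.

*2) A Blocked State Prevents Resolution:* In a blocked state, $L\le F$ on $[a,0]$ by concavity. Also, $T_b\le F$ on $[0,b]$. Adding a point in $(0,b)$ leaves the state blocked. If no point is ever added in $(a,0)$, then $a$ never moves and $0$ is not resolved.

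Otherwise, let $y$ be the first point added in $(a,0)$, and let $b$ be the right neighbour of $0$ at that time. By (7), $F(y)<T_b(y)$. The new chord is then below $T_b$, so $W_t\le T_b$ on $(y,b)$. The next point $y'$ added in $(y,b)$, if any, must again satisfy $F(y')<T_b(y')$, which forces $y'<0$. By induction, $b$ never moves again, and $0$ is not resolved.

*3) Dynamics of the Active States:* In an active state, $\sigma<g(b)\le F'(b)$, so (7) gives $W_t=L$ on $(a,b)$. By (2), the next point added in $(a,b)$ has density proportional to

$$\nu(y)=C\,p(y)\big(e^{\omega(y)}-1\big),\qquad\omega=(L-F)_+.$$

This density depends only on $(u,b)$. Since $V$ oscillates by at most $1/2$ on $U$, the mean value theorem lets us choose $C$ so that

$$\omega\le\nu\le2\omega. \tag{8}$$

A point $y<0$, called a *left move*, leads to the active state $(-y,b)$. A point $y>\rho(u)$ leads to the active state $(u,y)$. A point in $(0,\rho(u)]$ blocks the state. This defines a Markov chain, stopped when blocked. The successive states of the algorithm form a path of this chain, or an initial segment of one if additions cease. Under (A2), additions cannot cease in an active state, since $c_{\pi_t}$ is bounded.

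We need two properties of $\nu$. First, $\omega$ is concave on $[0,b]$, so $\omega(y)\ge H(1-y/b)$ there. With (8), this gives

$$\int_0^{\rho(u)}\nu\,dy\ge\tfrac12H\rho(u)\ge\tfrac14\nu(0)\rho(u). \tag{9}$$

Second, $\omega$ and $\nu$ are nondecreasing on $(-u,0]$. Indeed, $L-F$ is convex there and vanishes at $-u$, so $\omega(y)/(y+u)$ is nondecreasing. The same is then true of $\omega$ and of $(e^{\omega(y)}-1)/(y+u)$. The remaining factor $(y+u)p(y)$ is nondecreasing because $u|V'|\le1$.

*4) A Supermartingale:* Write $r=\rho/4$ and fix $\varepsilon\in(0,u_0)$. Let $\Phi(v)=v$ for $v<\varepsilon$, and

$$\Phi(v)=\varepsilon\exp\left(\int_\varepsilon^v\frac{ds}{s+r(s)}\right)\quad\text{for }v\ge\varepsilon.$$

Let $f$ be its right derivative. Thus $f=1$ below $\varepsilon$, and $f(v)=\Phi(v)/(v+r(v))$ otherwise.

For $u\ge\varepsilon$, the function $w\mapsto\Phi(w)/(w+r(u))$ is nondecreasing on $(0,u]$. Its logarithmic derivative is nonnegative because $r(w)\le r(u)$. Comparing its values at $w$ and $u$, we obtain

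$$\int_0^w[f(v)-f(u)]\,dv\le r(u)f(u),\qquad0<w\le u. \tag{10}$$

The nonincreasing function $v\mapsto\nu(-v)$ is a mixture of indicators of intervals $(0,w)$, with total weight $\nu(0)$. Integrating (10) over this mixture and using (9),

$$\int_0^u\nu(-v)[f(v)-f(u)]\,dv\le f(u)\int_0^{\rho(u)}\nu\,dy.$$

Up to a common normalization, the left side is the expected gain in $f(u)\mathbf 1\{\text{active}\}$ from left moves, and the right side is its expected loss from blocking. This quantity, stopped when $u<\varepsilon$, is therefore a nonnegative supermartingale. From an active state with $u\ge\varepsilon$, the probability of reaching $u<\varepsilon$ while active is at most

$$f(u)\le\frac{\Phi(u)}u=\exp\left(-\int_\varepsilon^u\frac{\rho(s)}{s\,[4s+\rho(s)]}\,ds\right). \tag{11}$$

If $J(z)=\infty$, the integral diverges as $\varepsilon\downarrow0$. This is immediate if $\rho(s)\le s$ for all small $s$. Otherwise, there are arbitrarily small $v$ with $\rho(v)>v$, and the integrand is at least $1/(9s)$ on each interval $(v,2v)$.

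If $0$ is resolved, the state becomes local at a finite stopping time. By part 2, it must then stay active forever, with $u\to0$. By (11), this event has probability zero.

Finally, if $0$ is not resolved, some compact interval of positive length never receives a support point. Each $W_t$ has at most one breakpoint there, so it is affine on one of the two halves. On each half, $p$ is at positive $L_1$ distance from the exponentials of affine functions. Otherwise a sequence of affine functions would converge almost everywhere to $V$, making $V$ affine there, contrary to (A1). Hence $\inf_tD(\pi_t,p)>0$. ∎

### C. Proof of the Zero–One Law

If $V$ is analytic, then $F(x)\sim Ax^k$ at an inflection point, with $A>0$ and $k\ge3$ odd. Hence $\rho(u)/u\to1$ and $J(z)=\infty$. Lemma 1 and Appendix B now give all of Theorem 1 except the claim about repeated states.

Suppose that there is a gap. On it, $w_t$ converges locally uniformly to $p/\pi_\infty$, which is continuous and nonconstant. We can thus find compact intervals $B_1,B_2$ in the gap, and $\eta>0$, such that

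$$\sup_{B_2}w_t\le(1-\eta)\inf_{B_1}w_t\quad\text{for all large }t.$$

The functions $w_t\ge1$ are uniformly bounded, since $W_t$ is uniformly bounded on $\mathcal K$ and $W_t\ge V$ elsewhere. From any state, a late iteration therefore moves the chain into $B_1$ with probability bounded below. The next iteration then submits a candidate in $B_2$ to the MH step and refuses it, again with probability bounded below.

Let $R_j$ indicate an MH refusal at iteration $2j+1$. We have shown that $\liminf_j\mathbb E[R_j\mid\mathcal F_{2j}]>0$ almost surely on the event that a gap exists. The strong law for bounded martingale differences gives $\liminf_k k^{-1}\sum_{j<k}R_j>0$ on this event. The chain makes at most one step per iteration, so the claim follows. ∎

### D. Resolution When the Integral Converges

We prove the second part of Theorem 2, using the notation of Appendix B. Take $\delta$ small enough that $V''$ is nondecreasing on $[-\delta,\delta]$. Since $F(x)/x^2=\int_0^1(1-s)V''(sx)\,ds$, both $g(b)/b$ and $\gamma(u)/u$ are nondecreasing. Moreover,

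$$\frac{\rho(u)}u\le2\int_u^{2u}\frac{\rho(s)}{s^2}\,ds\longrightarrow0\quad\text{as }u\downarrow0. \tag{12}$$

Call an active state *regular* if $u\gamma(u)\le4b\,g(b)$.

*1) Every Left Move Produces a Regular State:* Suppose that $-v$ is added from the active state $(u,b)$. Then $\omega(-v/2)\ge\omega(-v)>0$, that is,

$$[\sigma-\gamma(v/2)]\,v/2<H.$$

Since $\sigma\ge\gamma(u)\ge\gamma(v)\ge2\gamma(v/2)$, we obtain $v\gamma(v)<4H\le4b\,g(b)$.

*2) The Risk Before the Next Left Move:* Fix $u$ with $\rho(u)\le u/16$, and abbreviate $\rho=\rho(u)$ and $\gamma=\gamma(u)$. Let $d(b)$ be the probability that the chain started at $(u,b)$ never makes a left move while active. In particular, $d=1$ on $(0,\rho]$. We claim that

$$d(b)\le C_0\,\rho/u\quad\text{for every regular state }(u,b), \tag{13}$$

where $C_0$ is an absolute constant.

Suppose first that $g(b)\ge2\gamma$. By (6),

$$\frac\sigma H\le\frac2u+\frac{2\gamma}{b\,g(b)}.$$

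Consequently $\omega(y)\le H+\sigma y\le4H$ for $0<y\le\min\{u,b\}$. On the left, $\omega(-v)\ge H-\sigma v$, and $H/\sigma<u$ because $L(-u)<0$. Thus $\int_{-u}^0\omega\ge H^2/(2\sigma)$. By (8), for $0<y\le\min\{u,b\}$,

$$\frac{\nu(y)}{\int_{-u}^0\nu}\le\frac{16\sigma}H\le Q(b):=32\left(\frac1u+\frac\gamma{b\,g(b)}\right). \tag{14}$$

If $b\ge2\rho$, then $g(b)\ge\gamma b/\rho\ge2\gamma$. So (14) applies, and $Q(b)\le32(1/u+\rho/b^2)$.

Put $I(b)=\int_0^bd(y)\,dy$. For $2\rho\le b\le u$, conditioning on the first step gives $d(b)\le Q(b)I(b)$. Since $I(2\rho)\le2\rho$ and $\int_{2\rho}^uQ\le48$, Gronwall's inequality yields

$$I(u)\le2e^{48}\rho. \tag{15}$$

Now let $(u,b)$ be regular. There are two cases.

- If $b\le u$, then $g(b)\ge2\gamma$. This was shown above for $b\ge2\rho$, and it follows from regularity for $b<2\rho\le u/8$. Regularity also gives $Q(b)\le160/u$. Hence $d(b)\le160\,I(u)/u$.

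- If $b>u$, wait for the first point added in $(-u,u]$. Until then $H\ge u\gamma/2$, so left moves have probability bounded below and this point arrives almost surely. By (14), its density on $(0,u]$ is at most $64/u$. Hence $d(b)\le64\,I(u)/u$.

Together with (15), these bounds prove (13).

*3) Summing the Risks:* Start from a regular state $(u_1,b)$, with $u_1$ so small that $2u_1<u_0$ and $\rho(u)\le u/16$ for all $u\le u_1$. Divide the path into stages, beginning a new one after each left move. By part 1, every stage begins in a regular state.

Since $\nu$ is nondecreasing on $(-u,0]$, each left move reduces $u$ by at least half with conditional probability at least $1/2$. The expected number of stages with $u\in(2^{-j-1}u_1,2^{-j}u_1]$ is therefore at most two. By (13) and (12), the probability that some stage fails to end in a left move is at most

$$4C_0\sum_{j\ge0}\frac{\rho(2^{-j}u_1)}{2^{-j}u_1}\le8C_0\int_0^{2u_1}\frac{\rho(s)}{s^2}\,ds.$$

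This is less than $1/2$ when $u_1$ is small enough.

The initial state in the theorem is active, and a left move to such a small $u_1$ has positive probability. Hence, with positive probability, there are infinitely many left moves and $u\to0$. On that event $b\to0$ almost surely. Otherwise $(0,\lim b)$ would be a gap containing no inflection point, contrary to Lemma 1. ∎

### E. Completeness and Exactness of the Modified Construction

We prove Theorem 3.

*1) Finitely Many Exceptional Intervals:* Split $\mathcal X$ into finitely many pieces on which $V'$ is strictly monotone. On each piece, the intercept of the tangent of slope $\lambda$ has derivative $-x(\lambda)$ in $\lambda$, where $x(\lambda)$ is the contact point. For two different pieces, the difference of the intercepts is thus strictly monotone, so they have at most one common tangent. For an endpoint $e$ of $\mathcal X$, the line of slope $\lambda$ through $(e,V(e))$ has an intercept with derivative $-e$. By the same argument, each piece has at most one tangent through this point. Finiteness follows.

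*2) Every Gap Is Exceptional:* By Lemma 1, a gap $(a,b)$ contains an inflection point, so it lies in $\mathcal K$. If $a$ is interior to $\mathcal X$, then (4) gives $L^-\le W_\infty\le V$ on the gap. Letting $x\uparrow b$ gives $\lambda^-\le\sigma$, and (5) forces $V'(a)=\sigma$. The argument at $b$ is symmetric.

*3) There Are No Gaps:* Fix an exceptional interval $[a,b]\subset\mathcal K$, and let $E$ be the event that $(a,b)$ is a gap. It suffices to show that $\mathbb P(E)=0$.

By reflection, we may assume $b\notin\mathcal S_0$. Subtract the chord of $[a,b]$ from $V$, calling the result $F$, and also from $W_t$ and all lines. Then $F\ge0$ on $[a,b]$ and $F(a)=F(b)=F'(b)=0$. By analyticity, $F(b-x)\sim Ax^k$ as $x\to0$, with $A>0$ and $k\ge2$.

On $E$, let $(a_t,b_t)$ be the support interval containing $(a,b)$. A fixed point outside $\mathcal S_0$ is almost surely never added. Hence infinitely many iterations add a point in $(b,b_t)$, and $b_t,b_t^+\to b$. Likewise, either $a_t=a$ for all $t$, or $a_t,a_t^-\to a$ and $F'(a)=0$.

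On $(a_t,b_t)$, the function $\Lambda=\max\{L,L^-\}$ is affine, since both lines pass through $(a_t,F(a_t))$. Also, $W_t=\max\{\Lambda,L^+\}$ there. Take $t$ large and $0<x<b_t-b$. We first show that

$$\Lambda(b+x)>0\ \Longrightarrow\ \Lambda(b-x/4)\ge\tfrac12\Lambda(b+x). \tag{16}$$

Since $x$ is small compared with $b-a$, it is enough to check that $\Lambda(a)\ge0$. If $F(a_t)\ge0$, this follows by interpolating between $a_t$ and $b+x$. If $F(a_t)<0$, then $F$ is concave just to the left of $a$, and $\Lambda(a)\ge L^-(a)\ge F(a)=0$.

Suppose now that $W_t(b+x)>F(b+x)$, and write $M=W_t(b+x)_+$ and $\mu=|F(b+x)|$. We claim that

$$W_t(b-x/4)\ge\max\{M/2,\ \mu/4\}. \tag{17}$$

- If $k$ is even, $F$ is positive and convex just to the right of $b$. Then $L^+(b+x)\le F(b+x)$, so $M=\Lambda(b+x)>\mu$. Now (16) gives (17).

- If $k$ is odd, $F$ is negative and concave there. Then $L^+(b)\ge0$, and the slope of $L^+$ is at most $F'(b_t)\le-\mu/x$. Hence $L^+(b-x/4)\ge\max\{L^+(b+x),\mu/4\}$. Combining this with (16) gives (17).

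For small $x$ we have $F(b-x/4)\le\mu/15$, since $4^{-k}\le1/16$. Therefore

$$(W_t-F)(b-x/4)\ge\frac M4+\frac\mu8-\frac\mu{15}\ge\frac{M+\mu}{20}\ge\frac{(W_t-F)(b+x)}{20}.$$

All these functions are uniformly bounded on $\mathcal K$. Exponentiating and integrating, we find $\eta>0$ such that, on $E$ and for all large $t$,

$$\int_a^b(\pi_t-p)_+\,dx\ge\eta\int_b^{b_t}(\pi_t-p)_+\,dx.$$

By Lévy's lemma, the conditional probabilities of an addition in $(b,b_t)$ have an infinite sum on $E$. By (2), so do those of an addition in $(a,b)$. Lévy's lemma then places a support point in $(a,b)$, so $\mathbb P(E)=0$. Lemma 1 now gives $D(\pi_t,p)\to0$.

*4) The Proposal Becomes an Envelope:* Since there are no gaps, the mesh of $\mathcal S_t$ on $[s_1,s_m]$ tends to zero. Choose $h>0$ such that the inflection points and the finite endpoints of $\mathcal X$ are pairwise more than $3h$ apart. Let $\tau$ be the first time at which this mesh is below $h$.

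Let $t\ge\tau$, and let $(a,b]\subset\mathcal K$ be a support interval. Together with its neighbours, it contains at most one inflection point, and none if a neighbour is missing. If $V$ is convex on $[a,b]$, then $W_t\ge L\ge V$ there.

Otherwise, up to reflection, there is $z\in(a,b]$ such that $V$ is concave on $[a^-,z]$ and convex on $[z,b]$. The affine function $\Lambda=\max\{L,L^-\}$ dominates $V$ on $[a,z]$, because $L^-$ does. It also dominates $V$ at $b$, and hence on $[z,b]$ by convexity. Thus $W_t\ge V$ on $\mathcal K$. Outside $\mathcal K$, this inequality holds at all times.

For $t\ge\tau$ we therefore have $w_t\equiv1$, so the MH step always accepts. Given the past, iteration $t$ produces a new state in $dx$ with probability $p(x)\,dx/c_{\pi_t}$. Its total probability of producing a state is bounded below, and the state produced has conditional density $p_o$. The successive states are thus i.i.d. and independent of $\mathcal F_\tau$. ∎
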